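\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn*}{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\tilde{\mathcal{I}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Capa}{\mathrm{Cap}}

\begin{document}

\title{Sharp-Order Stability of Isoperimetric and Functional Inequalities under One-Sided Semi-Convex Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_1$ satisfy a log-Sobolev inequality with constant $\rho$ on a complete Riemannian manifold, and let $\mu_2\le e^D\mu_1$ be a probability measure with Bakry--\'Emery curvature at least $-\kappa$. E.~Milman proved that $\mu_2$ inherits a log-Sobolev inequality when $\theta:=\kappa/(2\rho)<1$. We show that for all $\theta\in[0,1)$ and $D>0$ the best constant in his theorem equals, up to a universal factor,
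\[
\rho\,e^{-\theta D}\,\frac{(1-\theta)^2(1+D)^{\theta/2}(1+\theta D)^{3/2}}{1+(1-\theta)D}.
\]
The Poincar\'e, Cheeger and Gaussian isoperimetric constants are determined in the same sense. At $\theta=1$ the log-Sobolev inequality may fail, but the Poincar\'e and Cheeger inequalities are still inherited, with constants of optimal order. For $\theta>1$ these may fail too, and a polynomial isoperimetric inequality with the optimal exponent remains. The lower bounds persist, at the price of a factor $e^{-E}$, if the potential of $\mu_2$ is semi-convex only up to an additive error $E$. All estimates are independent of the dimension.
\end{abstract}

\section{Introduction}

Let $(M,g)$ be a smooth complete connected Riemannian manifold of dimension $n\ge2$, with geodesic distance $d$. All probability measures on $M$ are assumed absolutely continuous. Given such a measure $\mu$ and a Borel set $A$, write $A_r=\{x;\ d(x,A)<r\}$ and $\mu^+(A)=\liminf_{r\to0+}\mu(A_r\setminus A)/r$. Isoperimetric inequalities are lower bounds on the profile
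\[
\I_\mu(v):=\inf\{\mu^+(A);\ \mu(A)\in\{v,1-v\}\},\qquad v\in(0,1/2].
\]
They imply functional inequalities, such as the log-Sobolev inequality
\begin{equation}\label{eq:LS}
\rho\,\Ent_\mu(f^2)\le\int|\nabla f|^2d\mu ,
\end{equation}
and these in turn imply concentration, that is, tail bounds for Lipschitz functions.

E.~Milman \cite{M1} showed that a lower bound on the curvature allows one to return from sufficiently strong concentration to isoperimetry, with no dependence on $n$. In \cite{M2} he combined this with the observation that concentration passes from $\mu_1$ to any $\mu_2\le e^D\mu_1$. The outcome is a version of the Holley--Stroock lemma \cite{HS} in which $d\mu_2/d\mu_1$ only needs to be bounded from above.

The purpose of this work is to find the true size of the constants in this stability theorem, and to describe what happens at and beyond the boundary of its range of validity.

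\subsection{Setup}

A set $\Omega\subset M$ is called geodesically convex if any two of its points are joined inside $\Omega$ by a minimizing geodesic of $M$. Passing to the interior, we take such sets to be open.

\begin{dfn*}
Let $\kappa,E\ge0$. Consider probability measures $e^{-\psi-U}dvol_M|_\Omega$, where $\Omega$ is geodesically convex, $\psi\in C^2(\Omega)$, $U:\Omega\to\Real$ is Borel, and for some $\kappa_0\in\Real$:
\begin{gather}
Ric_g+Hess_g\psi\ge-\kappa_0\,g\quad\text{on }\Omega,\notag\\
U(\zeta_t)\le(1-t)U(\zeta_0)+tU(\zeta_1)+\frac{\kappa-\kappa_0}{2}\,t(1-t)\,d(\zeta_0,\zeta_1)^2+E\label{eq:defect}
\end{gather}
for every minimizing geodesic $\zeta:[0,1]\to\Omega$ and every $t\in[0,1]$. A total-variation limit of such measures is called \emph{$\kappa$-semi-convex with defect $E$}. When $E=0$ we simply call it \emph{$\kappa$-semi-convex}.
\end{dfn*}

The case $U=0$, $\kappa_0=\kappa$, $E=0$ is the assumption made in \cite{M2}: a lower bound on the Bakry--\'Emery tensor, closed under approximation. The reader may keep this case in mind throughout.

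\subsection{Stability of isoperimetric and functional inequalities}

Assume that $\mu_1$ satisfies (\ref{eq:LS}), that $\mu_2\le e^D\mu_1$, and that $\mu_2$ is $\kappa$-semi-convex. Set
\[
\theta:=\frac{\kappa}{2\rho}.
\]
By \cite[Theorem 3.8]{M2} (where $U=0$), if $\theta<1$ then $\mu_2$ satisfies (\ref{eq:LS}) with some constant $C_{\rho,\kappa,D}>0$, and one may take $C_{\rho,0,D}=c\rho/(1+D)$. Barthe and Milman \cite[Theorem 1.1]{BM} allowed densities in $L^p(\mu_1)$ and gave an explicit constant for $\kappa>0$. For bounded densities their result requires $\theta<1/4$, and the constant is $c\rho\exp(-C(1+D)/(1-4\theta))$.

Theorems \ref{thm:main} and \ref{thm:opt} below give the following picture.
\begin{enumerate}
\item $\theta<1$. For every $D>0$, the best constant is, up to a universal factor,
\begin{equation}\label{eq:answer}
C_{\rho,\kappa,D}\simeq\rho\,e^{-\theta D}\,\frac{(1-\theta)^2(1+D)^{\theta/2}(1+\theta D)^{3/2}}{1+(1-\theta)D}.
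\end{equation}
Thus the main loss is the power $\theta$ of the density bound $e^D$. This interpolates between the logarithmic loss of the convex case and the linear loss of the Holley--Stroock lemma. As $\theta\to1$ with $D$ fixed, the constant vanishes only quadratically. There are matching upper and lower bounds of the same kind for the Poincar\'e, Cheeger and Gaussian isoperimetric constants.

\item $\theta=1$. This case is not covered by \cite{M1,M2,BM}. The log-Sobolev inequality may fail for $\mu_2$. Nevertheless, its spectral gap is at least $c\rho(1+D)e^{-D}$ and its Cheeger constant is at least $c\sqrt\rho\,(1+D)e^{-D}$. Both bounds are optimal up to the value of $c$.

\item $\theta>1$. The spectral gap of $\mu_2$ may vanish, but $\I_{\mu_2}(v)\ge v^{(1+\theta)^2/(4\theta)+o(1)}$ as $v\to0$, and this exponent is optimal.
\end{enumerate}
If $\mu_2$ is only $\kappa$-semi-convex with defect $E$, all the lower bounds hold with an extra factor $e^{-E}$. So the threshold $\theta=1$ involves only the convexity of the potential at large scales; see Remark \ref{rem:large}.

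\subsection{Method and related work}

The proof in \cite{M2} passes through a Gaussian isoperimetric inequality, whose constant is then squared. Since that constant may itself be as small as $e^{-\theta D}$, up to polynomial factors, this route cannot give the exponent in (\ref{eq:answer}). We instead go directly from concentration to capacities, by an estimate (Theorem \ref{thm:cap}) which requires no relation between the concentration and $\kappa$.

The transfer of concentration from $\mu_1$ to $\mu_2$ is the idea of \cite{M2}. The reduction to dimension one uses Klartag's needle decomposition, and the selection of good needles through the guiding function follows his treatment of non-negative curvature \cite[Section 5]{K}. The log-quadratic model densities are those of \cite{M1,M3}, and Calderon \cite{Cal} used needles to obtain sharp Poincar\'e and log-Sobolev estimates under a diameter bound. Replacing an approximately convex function by a convex one on each needle is a device from \cite{BLNR}.

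Other proofs that concentration implies functional or isoperimetric inequalities under a curvature bound are due to Ledoux \cite{L2} and Gozlan--Roberto--Samson \cite{GRS}. The threshold $\kappa/2$ goes back to Wang's integrability criterion \cite{W}. It was shown to be optimal there by Chen and Wang \cite{CW}, and our counterexamples for $\theta\ge1$ are in the spirit of theirs. For $\kappa=0$ much more is known, see \cite{CG,OAI,Yu}; in that case and without defect, the lower bound in (\ref{eq:answer}) is Milman's.

\subsection{Organization}

Section \ref{sec:pre} fixes notation and recalls two known tools. Section \ref{sec:cap} contains the capacity estimate. The stability results are deduced in Section \ref{sec:stab}, and their optimality is proved in Section \ref{sec:opt}.

\section{Preliminaries}\label{sec:pre}

The letters $c,C$ denote positive universal constants, which may differ from line to line, and $A\simeq B$ means $cB\le A\le CB$. We write $x_\pm=\max(\pm x,0)$. The index $q$ always equals $1$ or $2$.

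\subsection{Definitions and Notation}

Let $\F$ be the class of functions on $M$ which are Lipschitz on balls, and let $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$. This is almost everywhere the length of the gradient, so it vanishes almost everywhere on each level set of $f$. As usual $\Ent_\mu(F)=\int F\log(F/\int Fd\mu)d\mu$. The Cheeger and Gaussian isoperimetric constants are
\[
P_1(\mu):=\inf_{0<v\le1/2}\frac{\I_\mu(v)}{v},\qquad
G_1(\mu):=\inf_{0<v\le1/2}\frac{\I_\mu(v)}{v\sqrt{\log1/v}}.
\]
The spectral gap $P_2(\mu)$ and the log-Sobolev constant $G_2(\mu)$ are the best constants in
\[
P_2(\mu)\Var_\mu(f)\le\int|\nabla f|^2d\mu,\qquad
G_2(\mu)\Ent_\mu(f^2)\le\int|\nabla f|^2d\mu\qquad(f\in\F).
\]
The standard Gaussian measure has $G_2=1/2$. Multiplying $d$ by $\lambda>0$ divides $P_q$ and $G_q$ by $\lambda^q$, divides $\kappa$ by $\lambda^2$, and leaves $E$ unchanged.

\subsection{Capacities}

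For $a\in(0,1/2]$ let
\[
\Capa_\mu(a):=\inf\Big\{\int|\nabla f|^2d\mu;\ f\in\F,\ \mu(f\ge1)\ge a,\ \mu(f\le0)\ge1/2\Big\}.
\]

\begin{prop}[Maz'ya \cite{Maz}, Barthe--Roberto \cite{BR}; see {\cite[Chapter 8]{BGL}}]\label{prop:Mazya}
\[
P_2(\mu)\ge c\inf_{0<a\le1/2}\frac{\Capa_\mu(a)}{a},\qquad
G_2(\mu)\ge c\inf_{0<a\le1/2}\frac{\Capa_\mu(a)}{a\log1/a}.
\]
\end{prop}

We recall the argument, which needs no regularity of $\mu$. Let $f$ be bounded with median $0$, and let $F$ be $f_+$ or $f_-$, rescaled so that $\int F^2d\mu=1$. Put $a_j=\mu(F\ge2^j)\le\min(1/2,4^{-j})$ for $j\in\mathbb Z$. Truncation between the levels $2^{j-1}$ and $2^j$ gives $\sum4^{j-1}\Capa_\mu(a_j)\le\int|\nabla F|^2d\mu$, the sum being over $a_j>0$. On the other hand $\int F^2d\mu\le\sum4^{j+1}a_j$ and $\Ent_\mu(F^2)\le3\sum4^{j+1}a_j\log1/a_j$. One concludes by the subadditivity of $\Ent_\mu$ and Rothaus' inequality $\Ent_\mu((f+b)^2)\le\Ent_\mu(f^2)+2\int f^2d\mu$, $b\in\Real$.

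\subsection{Needle Decompositions}

\begin{thm}[Klartag {\cite[Theorems 1.4 and 1.5]{K}}]\label{thm:needle}
Let $\Omega$ be geodesically convex, let $\psi\in C^\infty(\Omega)$ satisfy $Ric_g+Hess_g\psi\ge-\kappa_0g$, and put $\mathfrak m=e^{-\psi}vol_M|_\Omega$. Let $F\in L^1(\mathfrak m)$ have bounded support and integral zero. Then there are a $1$-Lipschitz function $u$ on $\Omega$, a measurable set $\Sigma$ outside of which $F=0$ a.e., and a disintegration $\mathfrak m|_\Sigma=\int\mathfrak m_i\,d\nu(i)$, such that for $\nu$-a.e.\ $i$:
\begin{enumerate}
\item $\int Fd\mathfrak m_i=0$;
\item $\mathfrak m_i$ is the image of a measure $e^{-\Psi_i(t)}dt$ on an open interval $J_i$ under a unit-speed minimizing geodesic $\zeta_i:J_i\to\Omega$, where $\Psi_i''\ge-\kappa_0$ and $u(\zeta_i(t))=t$.
\end{enumerate}
\end{thm}

\section{From Concentration to Capacity}\label{sec:cap}

Given $\kappa\ge0$, $L>0$ and $\ell\ge0$, define
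\begin{equation}\label{eq:param}
h:=\frac{\kappa L}{2}-\frac{\ell}{L},\quad
B:=\frac{h_+^2}{2\kappa},\quad
\frac1\tau:=\frac1L+\sqrt\kappa+|h|,\quad
\frac1\sigma:=\frac1L+\sqrt\kappa+h_-,
\end{equation}
with $B=0$ if $\kappa=0$, and put
\[
Q_q=Q_q(\kappa,L,\ell):=\tau\,\sigma^{q-1}e^{B}.
\]
Since $B\le\kappa L^2/8$, the quantity $Q_q$ is continuous in $\kappa\in[0,\infty)$. Also
\begin{equation}\label{eq:st}
1\le\sigma/\tau=1+\sigma h_+\le1+\sqrt{2B}\le2e^B.
\end{equation}
These parameters describe the model density
\begin{equation}\label{eq:model}
\omega(s):=\exp\Big(-hs+\frac{\kappa s^2}{2}\Big)=\exp\Big(\frac{\ell s}{L}-\frac{\kappa s(L-s)}{2}\Big),\qquad s\in[0,L],
\end{equation}
which starts at $1$, ends at $e^\ell$, and has minimum $e^{-B}$.

\subsection{The One-Dimensional Estimate}

\begin{lem}\label{lem:1D}
Let $\kappa>0$. Let $p$ be positive on an open interval $J$ and zero elsewhere, with $-\log p(t)+\kappa t^2/2$ convex on $J$. Suppose that $x<y$ are points of $J\cap[0,L]$ with
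\[
\int_0^xp\ge1,\qquad\int_y^Lp\ge e^\ell .
\]
Then $p\ge c/Q_1$ on $[x,y]$, and $\int_x^ydt/p(t)\le CQ_2$.
\end{lem}

\begin{proof}
We first check that for all $t\in[0,L]$,
\begin{equation}\label{eq:three}
\int_0^L\frac{ds}{\omega(s)}\le C\sigma e^B,\qquad
\int_0^t\omega\le C\tau+C\sigma\,\omega(t),\qquad
\int_0^L\omega\le C\tau e^\ell .
\end{equation}
Let $s_0=h_+/\kappa\le L/2$. Then
\[
\omega(s)=e^{-B+h_-s+\kappa(s-s_0)^2/2},\qquad
\int_0^Le^{-h_-z-\kappa z^2/2}dz\le\min\Big(L,\frac1{h_-},\frac{2}{\sqrt\kappa}\Big)\le C\sigma,
\]
which gives the first estimate. For $s_0\le s\le t$ we have $\omega(s)\le\omega(t)e^{-h_-(t-s)-\kappa(t-s)^2/2}$, so $\int_{s_0}^t\omega\le C\sigma\omega(t)$. If $h>0$, then $\omega(s)\le e^{-hs/2}$ on $[0,s_0]$, so
\[
\int_0^{s_0}\omega\le\min(s_0,2/h)\le\min\big(L,2/h,\sqrt{2/\kappa}\big)\le C\tau .
\]
This gives the second estimate. For the third, let $h'=\kappa L/2+\ell/L\ge|h|$. When $0\le z\le L/2$, (\ref{eq:model}) gives $\omega(z)\le\omega(L-z)\le e^{\ell-h'z/2}$. Hence
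\[
e^{-\ell}\int_0^L\omega\le\min(L,4/h')\le\min\big(L,4/|h|,\sqrt{8/\kappa}\big)\le C\tau .
\]

Now fix $t\in[x,y]$ and put $v(t)=\int_0^tp\ge1$. The function $p/\omega$ is log-concave on $[0,L]$, so it is bounded by its value at $t$ either on $[t,L]$ or on $[0,t]$. By (\ref{eq:three}), these two cases give respectively
\[
e^\ell\le\frac{p(t)}{\omega(t)}\,C\tau e^\ell
\qquad\text{or}\qquad
v(t)\le p(t)\Big(\frac{C\tau}{\omega(t)}+C\sigma\Big).
\]
In either case
\[
p(t)\ge c\min\Big(\frac{\omega(t)}{\tau},\frac{v(t)}{\sigma}\Big).
\]
The first assertion follows from $\omega\ge e^{-B}$, $v\ge1$ and (\ref{eq:st}). Moreover, $1/p\le C\tau/\omega+C\sigma^2p/v^2$ on $[x,y]$. As $v'=p$, integration gives
\[
\int_x^y\frac{dt}{p(t)}\le C\tau\sigma e^B+\frac{C\sigma^2}{v(x)}\le CQ_2,
\]
by (\ref{eq:st}) again.
\end{proof}

\subsection{General Concentration}

\begin{thm}\label{thm:cap}
Let $\mu$ be $\kappa$-semi-convex with defect $E$, let $a\in(0,1/2]$, and let $R,S>0$. Assume that for every $1$-Lipschitz $u:M\to\Real$ there is $m\in\Real$ with
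\begin{equation}\label{eq:RS}
\mu(|u-m|>R)\le\frac1{64},\qquad\mu(|u-m|>S)\le\frac a{32}.
\end{equation}
Then, with $Q_q=Q_q(\kappa,R+S,\log\frac1{2a})$,
\[
\I_\mu(a)\ge c\,e^{-E}\frac a{Q_1},\qquad\Capa_\mu(a)\ge c\,e^{-E}\frac a{Q_2}.
\]
\end{thm}

\begin{proof}
Put $L=R+S$ and $\ell=\log\frac1{2a}$. We will show that for $f\in\F$,
\begin{equation}\label{eq:goal}
\mu(f\ge1)>\frac a2,\quad\mu(f\le0)>\frac14
\quad\Longrightarrow\quad
\int|\nabla f|^qd\mu\ge c\,e^{-E}\frac a{Q_q}.
\end{equation}
For $q=2$ this contains the capacity bound. For the isoperimetric bound, let $\mu(A)\in\{a,1-a\}$ and $\mu^+(A)<\infty$, so that $\mu(A_r)\to\mu(A)$ as $r\to0$. Put $f_r=\min(1,d(\cdot,A)/r)$. For small $r$, one of $f_r$ and $1-f_r$ is admissible in (\ref{eq:goal}), and $\int|\nabla f_r|d\mu\le\mu(A_r\setminus A)/r$. So the case $q=1$ gives the claim.

\emph{Step 1: approximation.} Truncate $f$ to take values in $[0,1]$, and multiply it by a compactly supported $1/k$-Lipschitz cut-off equal to $1$ on a ball of radius $k$ about a fixed point. This increases $|\nabla f|$ by at most $1/k$, and preserves the hypotheses of (\ref{eq:goal}) for large $k$. We may therefore assume that $|\nabla f|$ is bounded. Then $\int|\nabla f|^qd\mu$ is continuous in $\mu$ for the total-variation distance, and the hypotheses of (\ref{eq:goal}) are open conditions on $\mu$.

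For any $\eta>0$, a function $\psi\in C^2(\Omega)$ is uniformly within $\eta$ of a $C^\infty$ function whose Hessian is uniformly within $\eta$ of $Hess_g\psi$ (Whitney approximation). This replaces $\kappa_0,\kappa$ by $\kappa_0+\eta,\kappa+\eta$. Since $Q_q$ is continuous in $\kappa$, it is enough to prove (\ref{eq:goal}) when $\kappa>0$ and $\mu=e^{-\psi-U}vol_M|_\Omega$ is as in the Definition with $\psi\in C^\infty(\Omega)$, provided that we relax the bounds in (\ref{eq:RS}) to $1/48$ and $a/24$.

\emph{Step 2: good needles.} Choose bounded Borel subsets of $\Omega$,
\[
A^1\subset\{f\ge1\},\quad A^0\subset\{f\le0\},\qquad\mu(A^1)=a/2,\quad\mu(A^0)=1/4 .
\]
Apply Theorem \ref{thm:needle} to $F=e^{-U}\big(1_{A^1}/\mu(A^1)-1_{A^0}/\mu(A^0)\big)$, and set $\mu_i=e^{-U}\mathfrak m_i$. Then
\[
w_i:=\frac{\mu_i(A^1)}{\mu(A^1)}=\frac{\mu_i(A^0)}{\mu(A^0)}\quad\text{for a.e. }i,\qquad\int w_i\,d\nu(i)=1 .
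\]
The intrinsic distance of $\Omega$ is $d$, so $u$ extends to a $1$-Lipschitz function on $M$. Adding a constant to $u$ and shifting the parameters of the needles, we may take $m=0$.

Call $i$ \emph{good} if $0<w_i<\infty$, at least half of the $\mu_i$-mass of $A^1$ lies in $\{|u|\le S\}$, and at least half of that of $A^0$ lies in $\{|u|\le R\}$. We have $\mu(|u|>S)\le\mu(A^1)/12$ and $\mu(|u|>R)\le\mu(A^0)/12$. By Markov's inequality,
\begin{equation}\label{eq:good}
\int_{\text{good}}w_i\,d\nu(i)\ge1-\frac16-\frac16=\frac23 .
\end{equation}

\emph{Step 3: the estimate on a good needle.} Identify the needle with $J_i$, so that $u(t)=t$ and $\mu_i$ has density $p_i=e^{-\Psi_i-U}$. By (\ref{eq:defect}), the function $W(t)=-\log p_i(t)+\kappa t^2/2$ satisfies the convexity inequality up to the additive error $E$. In dimension one the convex envelope $\check W$ is an infimum over combinations of two points, so $W-E\le\check W\le W$. Thus $\check p=\exp(-\check W+\kappa t^2/2)$ satisfies
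\[
e^{-E}\check p\le p_i\le\check p .
\]

Let $x$ be the smallest median of the restriction of $\mu_i$ to $A^1\cap[-S,S]$, and $y$ the smallest median of its restriction to $A^0\cap[-R,R]$. These points lie in $J_i$ and in the closures of the respective sets. Hence $f(x)\ge1$ and $f(y)\le0$. Reflecting the parameter if necessary, assume $x<y$. Then $-S\le x<y\le R$, and
\[
\int_{-S}^x\check p\ge\frac{aw_i}{8},\qquad\int_y^R\check p\ge\frac{w_i}{16}=e^\ell\,\frac{aw_i}{8}.
\]
So Lemma \ref{lem:1D} applies to the translate by $S$ of $8\check p/(aw_i)$. Since $\int_x^y|f'|\,dt\ge1$, it gives
\[
\int_x^y|f'|\,\check p\ge\min_{[x,y]}\check p\ge\frac{c\,aw_i}{Q_1},\qquad
\int_x^y|f'|^2\check p\ge\Big(\int_x^y\frac{dt}{\check p}\Big)^{-1}\ge\frac{c\,aw_i}{Q_2}.
\]
The derivative of $f$ along the needle is at most $|\nabla f|$ in absolute value. Therefore $\int|\nabla f|^qd\mu_i\ge c\,e^{-E}aw_i/Q_q$. Integrating over the good needles and using (\ref{eq:good}), we obtain (\ref{eq:goal}).
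\end{proof}

\subsection{Gaussian Concentration}

For $\theta\in[0,1]$ and $R\ge2$, write $\eps=1-\theta$ and
\begin{equation}\label{eq:Lambda}
\Lambda_q(R):=\frac{R^q\,e^{\theta R^2/2}}{(1+\theta R^2)^{(q+1)/2}},\qquad
N(R):=\frac1\eps+\frac1{\eps^2R^2}\quad(\text{if }\theta<1).
\end{equation}

\begin{thm}\label{thm:gauss}
Let $\mu$ be $\theta$-semi-convex with defect $E$, where $\theta\ge0$, and let $R\ge2$. Assume that for every $1$-Lipschitz $u$ there is $m\in\Real$ with
\begin{equation}\label{eq:gconc}
\mu(|u-m|>r)\le\frac1{64}\,e^{(R^2-r^2)/2}\qquad\forall r\ge R .
\end{equation}
\begin{enumerate}
\item If $\theta<1$, then $G_q(\mu)\ge c\,e^{-E}/\big(\Lambda_q(R)N(R)^{q/2}\big)$.
\item If $\theta\le1$, then $P_q(\mu)\ge c\,e^{-E}/\Lambda_q(R)$.
\item If $\theta>1$, then for all $v\in(0,1/2]$,
\[
\I_\mu(v)\ge c\,e^{-E}\sqrt\theta\;v\exp\Big(-\Big(R\sqrt{\theta/2}+\frac{\theta-1}{2\sqrt\theta}\sqrt{\log1/v}\Big)^2\Big).
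\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $a\in(0,1/2]$ and let $\ell=\log\frac1{2a}$. Then (\ref{eq:RS}) holds with $S=\sqrt{R^2+2\ell}$. In terms of $\delta=S-R$, the parameters (\ref{eq:param}) with $\kappa=\theta$ are
\begin{equation}\label{eq:delta}
L=2R+\delta,\qquad\ell=R\delta+\frac{\delta^2}{2},\qquad h=\theta R-\frac{(1-\theta)\delta}{2}.
\end{equation}
Assertion (3) follows from Theorem \ref{thm:cap}, since $1/\tau\ge\sqrt\theta$ and $\delta\le\sqrt{2\ell}$.

Let now $\theta\le1$. We have $\log1/a\simeq1+\ell$. By Theorem \ref{thm:cap} and Proposition \ref{prop:Mazya}, it suffices to prove that
\begin{equation}\label{eq:calc}
Q_q\le C\Lambda_q\qquad\text{and, if $\theta<1$,}\qquad(1+\ell)^{q/2}Q_q\le C\Lambda_qN^{q/2}.
\end{equation}
Put $x=\sqrt\theta R$.

\emph{Case $x\le1$.} Here $\theta\le1/4$, $h\le1/R-3\delta/8$ and $B\le1/2$. So $Q_q\le2\sigma^q$, while $\Lambda_q\simeq R^q$ and $N\ge1$. It is enough to show that $(1+\ell)\sigma^2\le CR^2$. If $\delta\le8/R$, then $\sigma\le L\le4R$ and $\ell=\delta L/2\le16$. If $\delta>8/R$, then $h\le-\delta/4$, and
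\[
(1+\ell)\sigma^2\le16\Big(\frac1{\delta^2}+\frac R\delta+\frac12\Big)\le CR^2 .
\]

\emph{Case $x>1$.} Put $\eta=\eps\delta/(2\sqrt\theta)\ge0$ and $y=h/\sqrt\theta=x-\eta$. Then
\[
\Lambda_q\simeq\theta^{-q/2}\,\frac{e^{x^2/2}}{x},\qquad
Q_q\le\theta^{-q/2}\,\frac{e^{y_+^2/2}}{(1+|y|)(1+y_-)^{q-1}} .
\]
We claim that
\begin{equation}\label{eq:xeta}
(1+x\eta)^q\,Q_q\le C\Lambda_q .
\end{equation}
If $\eta\le x/2$, this follows from $y\ge x/2$ and $y^2/2\le x^2/2-3x\eta/4$. If $\eta>x/2$, then $y_+\le x/2$ and $1+x\eta\le1+x^2+xy_-\le2x^2(1+y_-)$. The left side of (\ref{eq:xeta}) is then at most $4\theta^{-q/2}x^4e^{x^2/8}\le C\Lambda_q$.

The first part of (\ref{eq:calc}) is contained in (\ref{eq:xeta}). The second follows from it as well, because $x\eta=\eps R\delta/2$ and hence
\[
1+\ell=1+\frac{2x\eta}{\eps}+\frac{2(x\eta)^2}{\eps^2R^2}\le2N\,(1+x\eta)^2.\qedhere
\]
\end{proof}

\begin{rem}
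Wang's criterion \cite{W} gives a log-Sobolev inequality when the curvature is at least $-\kappa$ and $\int e^{b\,d(o,\cdot)^2}d\mu<\infty$ for some $o\in M$ and $b>\kappa/2$. Theorem \ref{thm:gauss} gives information at the endpoint. If $\mu$ is $\kappa$-semi-convex, $\kappa>0$, and $K=\int e^{\kappa d(o,\cdot)^2/2}d\mu<\infty$, then
\[
P_2(\mu)\ge c\,\kappa\,\frac{\sqrt{1+\log K}}{K}.
\]
Indeed, after scaling to $\kappa=1$, (\ref{eq:gconc}) holds with $m=u(o)$ and $R^2=2\log(64K)$.
\end{rem}

\section{Stability with respect to $\|\frac{d\mu_2}{d\mu_1}\|_{L^\infty}$}\label{sec:stab}

\subsection{Concentration Inequalities}

We need the Herbst argument (see \cite{L1}) with the Gaussian prefactor $1/r$ retained. This auxiliary refinement, for which we claim no novelty, accounts only for the factor $(1+D)^{\theta/2}$ in (\ref{eq:answer}).

\begin{lem}\label{lem:Herbst}
Assume that $G_2(\mu_1)\ge1/2$ and $\mu_2\le e^D\mu_1$. Then $\mu_2$ satisfies (\ref{eq:gconc}), with $R\ge2$ defined by
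\begin{equation}\label{eq:R}
R\,e^{R^2/2}=256\,e^D .
\end{equation}
\end{lem}

\begin{proof}
Let $u$ be $1$-Lipschitz. It is $\mu_1$-integrable by the usual Herbst bound, and we may assume that $\int ud\mu_1=0$. Fix $r>0$, and put $p=\mu_1(u\ge r)$, $\bar u=\min(u,r)$ and $Z(\lambda)=\int e^{\lambda\bar u}d\mu_1$ for $\lambda>0$. Since $|\nabla\bar u|=0$ a.e.\ on $\{u\ge r\}$, the log-Sobolev inequality for $e^{\lambda\bar u/2}$ gives
\[
\lambda Z'-Z\log Z\le\frac{\lambda^2}{2}\big(Z-pe^{\lambda r}\big).
\]
For $y(\lambda)=\lambda/2-\lambda^{-1}\log Z(\lambda)$, this reads $y'\ge\frac p2e^{\lambda r-\lambda^2/2+\lambda y}$. As $y(0+)=-\int\bar ud\mu_1\ge0$, the function $y$ is non-negative, and
\[
\frac1r\ge\int_r^\infty y'e^{-ry}d\lambda\ge\frac p2\int_r^\infty e^{\lambda r-\lambda^2/2}d\lambda\ge\frac p2\,e^{r^2/2}.
\]
Applying this to $\pm u$, we get $\mu_2(|u|>r)\le4e^De^{-r^2/2}/r$. For $r\ge R$ this implies (\ref{eq:gconc}).
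\end{proof}

\subsection{Isoperimetric Inequalities}

The isoperimetric stability theorem \cite[Theorem 3.2]{M2} assumes that the function $\gamma$ below satisfies $\gamma(x)\ge2\sqrt{\delta_0\kappa x}$ for large $x$, with $\delta_0>1/2$. Theorem \ref{thm:cap} gives an explicit bound with no growth condition.

\begin{thm}\label{thm:iso}
Let $\gamma:[\log2,\infty)\to(0,\infty)$ be continuous, and assume that $\I_{\mu_1}(v)\ge v\gamma(\log1/v)$ on $(0,1/2]$. Let $\mu_2\le e^D\mu_1$ be $\kappa$-semi-convex with defect $E$. Given $v\in(0,1/2]$, put
\[
r_\gamma(x)=\int_{\log2}^x\frac{dy}{\gamma(y)},\qquad
L=r_\gamma(D+\log128)+r_\gamma\Big(D+\log\frac{64}v\Big),\qquad\ell=\log\frac1{2v},
\]
and let $h,B$ be given by (\ref{eq:param}). Then
\[
\I_{\mu_2}(v)\ge c\,v\,\Big(\frac1L+\sqrt\kappa+|h|\Big)\,e^{-B-E}.
\]
\end{thm}

\begin{proof}
Integrating the isoperimetric inequality shows that $\mu_1(A_{r_\gamma(x)})\ge1-e^{-x}$ whenever $\mu_1(A)\ge1/2$ and $x>\log2$ (see \cite[Section 2.2]{M2}). So if $m$ is a $\mu_1$-median of a $1$-Lipschitz $u$, then $\mu_2(|u-m|>r_\gamma(x))\le2e^{D-x}$. Apply Theorem \ref{thm:cap} with $a=v$.
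\end{proof}

\begin{rem}
Under the growth condition of \cite{M2} we have $\kappa L^2/2\le(\frac1{2\delta_0}+o(1))\ell$ as $v\to0$. For small $v$, therefore, $B=0$ and $|h|$ is of order $\ell/L$. The resulting bound, of order $v\log(1/v)/L$, has the form obtained there.
\end{rem}

\subsection{Log-Sobolev and Poincar\'e Inequalities}

We come to the main result. The lower bound in (\ref{eq:answer}) is its first assertion with $q=2$ and $E=0$.

\begin{thm}\label{thm:main}
Let $\mu_1,\mu_2$ be probability measures on $(M,g)$. Assume that $G_2(\mu_1)\ge\rho>0$, that $\mu_2\le e^D\mu_1$, and that $\mu_2$ is $\kappa$-semi-convex with defect $E$. Put $\theta=\kappa/(2\rho)$ and
\[
\Pi_q:=\rho^{q/2}\,e^{-\theta D-E}\,\frac{(1+\theta D)^{(q+1)/2}}{(1+D)^{(q-\theta)/2}},\qquad q=1,2 .
\]
\begin{enumerate}
\item If $\theta<1$, then $\mu_2$ satisfies Gaussian isoperimetric and log-Sobolev inequalities:
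\[
G_q(\mu_2)\ge c\,\Pi_q\,\Big(\frac{(1-\theta)^2(1+D)}{1+(1-\theta)D}\Big)^{q/2}.
\]
\item If $\theta\le1$, then $\mu_2$ satisfies Cheeger and Poincar\'e inequalities: $P_q(\mu_2)\ge c\,\Pi_q$.
\item If $\theta>1$, then for all $v\in(0,1/2]$,
\[
\I_{\mu_2}(v)\ge c\,e^{-E}\sqrt\kappa\;v\exp\Big(-\Big(\sqrt{\theta(D+5)}+\frac{\theta-1}{2\sqrt\theta}\sqrt{\log1/v}\Big)^2\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Multiplying $d$ by $\sqrt{2\rho}$, we may assume that $\rho=1/2$ and $\kappa=\theta$. By Lemma \ref{lem:Herbst}, Theorem \ref{thm:gauss} applies to $\mu_2$ with $R$ given by (\ref{eq:R}). This $R$ satisfies $\max(4,D)\le R^2\le2D+10$, which gives (3). When $\theta\le1$,
\[
e^{\theta R^2/2}=\Big(\frac{256e^D}{R}\Big)^\theta\simeq\frac{e^{\theta D}}{(1+D)^{\theta/2}},\qquad
1+\theta R^2\simeq1+\theta D,\qquad1+\eps R^2\simeq1+\eps D .
\]
Consequently
\begin{equation}\label{eq:translate}
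\frac{e^{-E}}{\Lambda_q(R)}\simeq\Pi_q,\qquad
\frac1{N(R)}=\frac{\eps^2R^2}{1+\eps R^2}\simeq\frac{(1-\theta)^2(1+D)}{1+(1-\theta)D}\quad(\theta<1),
\end{equation}
and (1) and (2) follow.
\end{proof}

A typical one-sided perturbation is conditioning. Discarding the favourable polynomial factors in (1), we obtain:

\begin{cor}
Let $\mu_1=e^{-V}dx$ on $\Real^n$ satisfy (\ref{eq:LS}). Let $A$ be an open convex set with $\mu_1(A)=p>0$, on which $V$ is $C^2$ and $Hess\,V\ge-2\theta\rho\,Id$ for some $\theta\in[0,1)$. Then
\[
G_2\big(\mu_1|_A/p\big)\ge c\,\rho\,(1-\theta)^2\,\frac{p^{\theta}}{1+\log1/p}.
\]
\end{cor}

\begin{rem}\label{rem:large}
Let $\mu_2=e^{-V}dx$ on $\Real^n$, where $V\in C^1$ and, for some $\kappa',b\ge0$,
\[
\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge-\kappa'|x-y|^2-b|x-y| .
\]
No lower bound on the Hessian is assumed. On a segment of length $l$, the function $V$ exceeds its chord by at most $t(1-t)(\kappa'l^2/2+bl)$. Taking $\psi=0$, $\kappa_0=0$ and $U=V$, we see that for every $\kappa>\kappa'$ the measure $\mu_2$ is $\kappa$-semi-convex with defect $b^2/(8(\kappa-\kappa'))$. So the log-Sobolev inequality passes from $\mu_1$ to $\mu_2\le e^D\mu_1$ whenever $\kappa'<2\rho$, whatever the value of $b$, with a dimension-free constant.

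One cannot in general remove a defect by correcting the potential on the whole space and invoking the Holley--Stroock lemma. The uniform distance from an approximately convex function to the convex functions admits no dimension-free bound \cite{CP}.
\end{rem}

\section{Optimality}\label{sec:opt}

\begin{thm}\label{thm:opt}
Let $n\ge2$, $\rho>0$, $\kappa\ge0$, $D>0$ and $\theta=\kappa/(2\rho)$. Let $\mu_1$ be the centered Gaussian measure on $\Real^n$ with $G_2(\mu_1)=\rho$.
\begin{enumerate}
\item Assume that $E=0$, or that $E\ge0$ and $D\ge\log2$. Then each of the four estimates in Theorem \ref{thm:main}(1),(2), in its range of $\theta$, holds in the opposite direction, with $C$ in place of $c$, for some $\mu_2\le e^D\mu_1$ which is $\kappa$-semi-convex with defect $E$.
\item If $\theta=1$, there is a $\kappa$-semi-convex $\mu_2\le e^D\mu_1$ with $G_1(\mu_2)=G_2(\mu_2)=0$.
\item If $\theta>1$, there is a $\kappa$-semi-convex $\mu_2\le e^D\mu_1$ with $P_1(\mu_2)=P_2(\mu_2)=0$ and
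\[
\limsup_{v\to0}\frac{\log\I_{\mu_2}(v)}{\log v}=\frac{(1+\theta)^2}{4\theta}.
\]
\end{enumerate}
The examples without defect satisfy the original assumptions of \cite{M2}, that is, $U=0$.
\end{thm}

\begin{proof}
By scaling, let $\rho=1/2$ and $\kappa=\theta$. We work on $\Real$; taking the product with the standard Gaussian measure on $\Real^{n-1}$ preserves the hypotheses and all our upper bounds. Let $\phi$ be the standard Gaussian density, and define $r\in\Real$ by $\int_{-\infty}^{-r}\phi=e^{-D}$.

\emph{The examples.} For $s>-r$, let $\mu_2$ have density $k/Z$, where $Z=\int k$ and
\[
k(t)=\phi(t)\exp\Big(-\frac{1+\theta}{2}\big((t+r)(s-t)\big)_+\Big).
\]
We have $k\le\phi$, with equality on $(-\infty,-r]$. So $Z\ge e^{-D}$ and $\mu_2\le e^D\mu_1$. Up to a constant, $-\log k+\theta t^2/2$ is obtained from $(1+\theta)t^2/2$ by replacing an arc by its chord, and is therefore convex. Mollifying $-\log k$ shows that $\mu_2$ is $\theta$-semi-convex with $U=0$. With $L=r+s$ and $\delta=s-r$, a direct computation gives, for $0\le z\le L$,
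\begin{equation}\label{eq:k}
k(s-z)=\phi(s)e^{-hz+\theta z^2/2},\qquad
k(-r+z)=\phi(r)e^{-(h+\delta)z+\theta z^2/2},\qquad
h=\frac{\theta L-\delta}{2}.
\end{equation}

\emph{The test.} Let $T=[t_1,t_2]$ satisfy $a:=\mu_2[t_1,\infty)\le1/2$, and put $X=\max_Tk\big/\int_{t_2}^\infty k$. Then
\begin{equation}\label{eq:test}
P_q(\mu_2)\le2X|T|^{1-q},\qquad G_q(\mu_2)\le\frac{X|T|^{1-q}}{(\log1/a)^{q/2}} .
\end{equation}
For $q=1$, use the half-line starting at the midpoint of $T$. For $q=2$, use the function $f$ which rises linearly from $0$ to $1$ on $T$ and is constant on both sides. It satisfies $\Var_{\mu_2}(f)\ge(1-a)\int f^2d\mu_2$ and $\Ent_{\mu_2}(f^2)\ge\log(1/a)\int f^2d\mu_2$.

If $T\subset[-r,\infty)$, we may multiply $k$ by $e^{-E}$ on $T$. The new measure is $\theta$-semi-convex with defect $E$ (take $U=E1_T$), and it is still at most $e^D\mu_1$. The number $a$ does not increase, and $X$ is multiplied by $e^{-E}$. All the intervals below lie in $[-r,\infty)$ when $D\ge\log2$. So in proving (1) we may take $E=0$.

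\emph{Proof of (1).} By (\ref{eq:translate}), we need examples with $P_q\le C/\Lambda_q(R)$ and with $G_q\le C/(\Lambda_q(R)N(R)^{q/2})$, where $R$ is given by (\ref{eq:R}). If $r\ge5$, then $e^{-D}\simeq\phi(r)/r$. Hence $|R^2-r^2|\le C$, and we may replace $R$ by $r$. Put $x=\sqrt\theta\,r$.

\emph{Case A: $r\ge5$ and $x\ge3$.} Take $\delta=0$ for $P_q$, and $\delta=2/(\eps r)$ for $G_q$. Then $y:=h/\sqrt\theta$ equals $x$ or $x-1/x$, so $2\le y\le x$ and $y^2\ge x^2-2$. Let $z_0=h/\theta\le L/2$ and
\[
T=[s-z_0,\ s-z_0+\theta^{-1/2}].
\]
By (\ref{eq:k}), $\max_Tk\le\phi(s)e^{(1-y^2)/2}$. Since $z_0-\theta^{-1/2}\ge1/h$, we also have $\int_{t_2}^\infty k\ge\phi(s)/(2h)$. Therefore
\[
X|T|^{1-q}\le C\theta^{q/2}\,x\,e^{-x^2/2}\le C/\Lambda_q(r).
\]
The function $k$ is symmetric about $t_1$ on $[s-2z_0,s]$, and $s\ge r$, so $a\le1/2$. This settles $P_q$.

For $G_q$, put $\ell=(s^2-r^2)/2=2N(r)$. Using (\ref{eq:k}), $h\le s$ and $hL\ge2$, we find
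\[
Za\le\phi(s)\Big(\frac2h+\frac1s\Big)\le\frac{3\phi(s)}{h},\qquad
Z\ge\frac{\phi(r)}{2(h+\delta)},\qquad
\frac\delta h=\frac{2\ell}{hL}\le\ell .
\]
Thus $a\le\min(1/2,\,6(1+\ell)e^{-\ell})$. It follows that $\log1/a\ge cN(r)$, as required.

\emph{Case B: $r\ge5$ and $x<3$.} Here $\theta<1/2$, $N(r)\simeq1$ and $\Lambda_q(r)\simeq r^q$. Take $s=r$ and $T=[0,r/2]$. Then $a=1/2$. Since $k$ is non-decreasing on $[0,r]$, we have $X\le2/r$, and (\ref{eq:test}) gives both bounds.

\emph{Case C: $r<5$.} Here $R\simeq1$, $\Lambda_q(R)\simeq1$ and $N(R)\simeq\eps^{-2}$. For $P_q$, take $k=\phi$ and $T=[0,1]$. For $G_q$, let $s\to\infty$, so that $h=-\eps s/2+O(1)$, and take
\[
T=[s-2/|h|,\ s-1/|h|].
\]
For large $s$, (\ref{eq:k}) gives $k\simeq\phi(s)$ on $[t_1,s]$. Hence $X\le C|h|$, and $a\le Ce^D\phi(s)\le e^{-s^2/4}$. So
\begin{equation}\label{eq:far}
G_q(\mu_2)\le C(|h|/s)^q ,
\end{equation}
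which is at most $C\eps^q$.

\emph{Proof of (2) and (3).} Choose $s_0>0$ with $\int_{-\infty}^{s_0}\phi\ge e^{-D}$, and let $s_{j+1}=(j+2)s_j$. Put $k=\phi$ on $(-\infty,s_0]$, and
\[
k(t)=\phi(t)\exp\Big(-\frac{1+\theta}{2}(t-s_j)(s_{j+1}-t)\Big),\qquad t\in[s_j,s_{j+1}].
\]
As before, the normalized measure $\mu_2$ is $\theta$-semi-convex and at most $e^D\mu_1$. On $[s_j,s_{j+1}]$, formula (\ref{eq:k}) holds with $s=s_{j+1}$ and with $-s_j$ in place of $r$, so that
\[
h=\frac{(\theta-1)s_{j+1}-(\theta+1)s_j}{2}.
\]

If $\theta=1$, then $h=-s_j$. The proof of (\ref{eq:far}) gives $G_q(\mu_2)\le C(s_j/s_{j+1})^q$ for all large $j$. Hence $G_q(\mu_2)=0$.

If $\theta>1$, then $h=(\frac{\theta-1}2+o(1))s$ as $j\to\infty$. The interval of Case A has $a\to0$ and $X\le Che^{-h^2/(2\theta)}\to0$, so $P_q(\mu_2)=0$. The half-line $[s-h/\theta,\infty)$ has measure $v_j$ with
\[
\frac{\phi(s)}{2h}\le Zv_j\le\phi(s)\Big(\frac2h+\frac1s\Big),
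\]
and its boundary measure is
\[
Z^{-1}\phi(s)e^{-h^2/(2\theta)}=v_j^{\,1+(\theta-1)^2/(4\theta)+o(1)} .
\]
So the upper limit in (3) is at least $(1+\theta)^2/(4\theta)$. The opposite inequality is Theorem \ref{thm:main}(3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BM} F. Barthe and E. Milman, Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems, \emph{Comm. Math. Phys.} 323 (2013); arXiv:1202.5318.

\bibitem{BR} F. Barthe and C. Roberto, Sobolev inequalities for probability measures on the real line, \emph{Studia Math.} 159 (2003).

\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, \emph{Proc. COLT} (2015).

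\bibitem{Cal} E. Calderon, Functional inequalities on weighted Riemannian manifolds subject to curvature-dimension conditions, arXiv:1905.08866.

\bibitem{CP} E. Casini and P. L. Papini, A counterexample to the infinity version of the Hyers and Ulam stability theorem, \emph{Proc. Amer. Math. Soc.} 118 (1993).

\bibitem{CG} P. Cattiaux and A. Guillin, Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems, arXiv:2101.11257.

\bibitem{CW} X. Chen and F.-Y. Wang, Optimal integrability condition for the log-Sobolev inequality, \emph{Q. J. Math.} 58 (2007).

\bibitem{GRS} N. Gozlan, C. Roberto and P.-M. Samson, From concentration to logarithmic Sobolev and Poincar\'e inequalities, \emph{J. Funct. Anal.} 260 (2011).

\bibitem{HS} R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, \emph{J. Statist. Phys.} 46 (1987).

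\bibitem{K} B. Klartag, Needle decompositions in Riemannian geometry, \emph{Mem. Amer. Math. Soc.} 249 (2017); arXiv:1408.6322.

\bibitem{L1} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{L2} M. Ledoux, From concentration to isoperimetry: semigroup proofs, \emph{Contemp. Math.} 545 (2011).

\bibitem{Maz} V. G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.

\bibitem{M1} E. Milman, Isoperimetric and concentration inequalities: equivalence under curvature lower bound, \emph{Duke Math. J.} 154 (2010); arXiv:0902.1560.

\bibitem{M2} E. Milman, Properties of isoperimetric, functional and transport-entropy inequalities via concentration, \emph{Probab. Theory Related Fields} 152 (2012); arXiv:0909.0207.

\bibitem{M3} E. Milman, Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition, \emph{J. Eur. Math. Soc.} 17 (2015); arXiv:1108.4609.

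\bibitem{OAI} OpenAI, A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures, preprint, September 2026, github.com/openai/math.

\bibitem{W} F.-Y. Wang, Logarithmic Sobolev inequalities: conditions and counterexamples, \emph{J. Operator Theory} 46 (2001).

\bibitem{Yu} L. Yu, Sharp small-volume isoperimetry from log-Sobolev inequalities, arXiv:2609.23537.

\end{thebibliography}

\end{document}
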